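\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Contraction Proof of Formation Maneuver Control Using Complex Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Fang and Xie on formation maneuver control in 2-D and 3-D spaces. The theorem concerns single-integrator agents with a localizable nominal formation, undirected links among the followers, and bounded target velocities of the leaders. It states that a discontinuous protocol based on relative positions brings the followers into formation when its gain satisfies an explicit bound. Our proof has two steps. First, for any nonnegative gain, two solutions with the same leader motion approach each other exponentially. Second, under the gain bound, the desired motion is itself a solution. No disturbed error system, generalized derivative, or nonsmooth stability theorem is needed. The argument also gives a convergence rate, uniqueness of solutions and, in the plane, the smallest nonnegative gain that works for all targets with a given bound on the leaders' target speeds.
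\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} formation maneuver control, a few leaders know the moving target formation, and the followers must find their places by keeping fixed linear relations with their neighbors. These relations may have real coefficients \cite{zhao} or complex coefficients \cite{lin}. Fang and Xie \cite{fx} use complex coefficients to translate, scale, rotate, and reshape a formation with two neighbors in each relation. Their main result is that the followers can do so without velocity information, by means of a switching term with a large enough gain. This is Theorem~2 of \cite{fx} in the plane and Theorem~4 in space. (We use the numbering of the arXiv version.)

The proof in \cite{fx} treats the leaders' velocities as a disturbance. It derives a forced error system, splits it into real and imaginary parts, computes the set-valued Lie derivative of a Lyapunov function, absorbs the disturbance into the switching term, and invokes a nonsmooth stability theorem \cite{sp}. We know of no other proof of this theorem. The extension to matrix weights in \cite{zhou} uses velocity feedback, for which the error equation is linear. The recent analysis of a related discontinuous protocol for angle constraints \cite{lephan} again uses set-valued Lie derivatives, and \cite{aldana} builds homogeneous Lyapunov functions for higher-order protocols.

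Our proof compares two solutions of the closed loop with each other. This has three advantages. The first is that the leaders cancel, so the only differential inequality in the proof contains no disturbance and holds for every nonnegative gain. The second is that the gain condition reduces to a check on speeds. On the desired motion all switching terms sit at their discontinuities, where they allow any speed up to the gain. The third is that the inequality can be integrated directly, which gives convergence, its rate, and uniqueness together.

The ingredients are classical. The contraction estimate is the standard one for monotone operators \cite{brezis}. Proving tracking by making the desired motion one solution of a contracting system is the method of convergent dynamics, which goes back to Demidovich \cite{pavlov} and was applied to nonsmooth systems in \cite{wouw}. The value of the switching term on the desired motion is Utkin's equivalent control \cite{utkin}. Generalized derivatives were also avoided in \cite{mak}, for finite-time stability. Our norm comes from the quadratic form used in \cite{fx}. The contribution here is the observation that the protocol of \cite{fx} is a contraction in this norm, and that its gain condition only serves to make the desired motion a solution.

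Section~\ref{pre} states the problem. Sections~\ref{two} and~\ref{three} prove the theorem in the plane and in space. Section~\ref{dis} compares the proofs and finds the smallest gain in the plane. An example and a conclusion follow in Sections~\ref{ex} and~\ref{con}.

\section{Preliminaries and Problem Statement}\label{pre}

\subsection{Notations}

Let $\iota^2=-1$, and let $A^H$ be the conjugate transpose of $A$. For complex vectors, put $\langle a,b\rangle=\re(a^Hb)$ and $\|a\|^2=\langle a,a\rangle$. For $c\in\mathbb C$, put $\sgn c=c/|c|$ if $c\ne0$, and $\sgn 0=0$.

The leaders are $\mathcal V_L=\{1,\dots,m\}$ and the followers are $\mathcal V_F=\{m+1,\dots,n\}$. In the plane, agent $i$ has position $p_i\in\mathbb C$ and dynamics $\dot p_i=v_i$. The leader and follower parts of $p\in\mathbb C^n$ are $p_L$ and $p_F$. Vectors and matrix rows that belong to the followers are indexed by $\mathcal V_F$.

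\subsection{Complex Constraint}

Fix a nominal configuration $r\in\mathbb C^n$. Each follower $i$ has two constraint neighbors $\mathcal N_i=\{j,k\}$ with $r_j,r_k\ne r_i$. Its weights are $w_{ij}=1/(r_j-r_i)$ and $w_{ik}=-1/(r_k-r_i)$, and its constraint residual is
\begin{equation}\label{res}
y_i=w_{ij}(p_i-p_j)+w_{ik}(p_i-p_k).
\end{equation}
Stacking the residuals gives
\begin{equation}
y=W_fp=W_{fl}p_L+W_{ff}p_F .
\end{equation}

\begin{defn}
The nominal formation is \emph{localizable} if $W_{ff}$ is invertible.
\end{defn}

In that case we write
\begin{equation}
\Xi=[\xi_{ij}]=W_{ff}^{-1}W_{fl},\qquad D=W_{ff}^HW_{ff}.
\end{equation}
The Hermitian matrix $D$ has smallest eigenvalue $\lambda>0$ and defines a norm by $\|z\|_D^2=\langle Dz,z\rangle$. Diagonalizing $D$ shows that
\begin{equation}\label{eig}
\|Dz\|^2\ge\lambda\|z\|_D^2 .
\end{equation}

\subsection{Target Formation and Control Objective}

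A target formation is a curve $p^*(t)$ in $\ker W_f$. In \cite{fx} it is written as a translated, scaled, and rotated copy of an arbitrary curve in $\ker W_f$. This gives the same class, because these operations preserve the equations $y_i=0$. For a localizable formation, $p_L^*$ is thus arbitrary and $p_F^*=-\Xi p_L^*$. The objectives are that, as $t\to\infty$,
\begin{align}
p_L-p_L^*&\to0,\label{objL}\\
e_F:=p_F+\Xi p_L&\to0.\label{objF}
\end{align}

\section{Formation Maneuver Control in 2-D Plane}\label{two}

\subsection{Control Protocol of the Leaders}

\begin{assumption}\label{a1}
The target $p_j^*$ of each leader is locally absolutely continuous, and $|\dot p_j^*|\le\delta$ almost everywhere.
\end{assumption}

The protocol of \cite{fx} for leader $j$ is
\begin{equation}\label{lead}
v_j=\dot p_j^*-\tanh\re(p_j-p_j^*)-\iota\tanh\im(p_j-p_j^*).
\end{equation}

\begin{lemma}\label{leaders}
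Under Assumption~\ref{a1} and protocol \eqref{lead}, we have $|v_j|\le\sqrt2+\delta$ almost everywhere, and \eqref{objL} holds.
\end{lemma}

\begin{proof}
The bound follows from $|\tanh|\le1$. Each real coordinate $x$ of $p_j-p_j^*$ satisfies $\dot x=-\tanh x$, so
\begin{equation}\label{sinh}
\sinh x(t)=\exp(-t)\sinh x(0),
\end{equation}
which tends to zero.
\end{proof}

\subsection{Control Protocol of the Followers}

\begin{assumption}\label{a2}
The nominal formation is localizable, and the communication links among the followers are undirected.
\end{assumption}

With gain $\alpha\ge0$, the protocol of \cite[(27), (31)]{fx} for follower $i$ is
\begin{equation}\label{fol}
v_i=-\zeta_i-\alpha\sgn\zeta_i,\qquad \zeta=W_{ff}^Hy=D(p_F+\Xi p_L).
\end{equation}

\begin{remark}
Written out,
\[
\zeta_i=\overline{(w_{ij}+w_{ik})}\,y_i-\sum_{g\in\mathcal V_F:\ i\in\mathcal N_g}\overline{w_{gi}}\,y_g .
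\]
The two terms are $-\gamma_{ijk}$ and $-\sum\gamma_{gil}$ in the notation of \cite{fx}. Undirected links are needed only so that follower $i$ can receive the residuals $y_g$.
\end{remark}

Since \eqref{fol} is discontinuous, we must say what a solution is.

\begin{defn}\label{sol}
Given the leader motion $p_L(t)$, a \emph{solution} is a locally absolutely continuous curve $p_F(t)$, $t\ge0$, such that for almost every $t$ we have $\dot p_F=-\zeta-u$, where for each follower $i$
\begin{equation}\label{u}
|u_i|\le\alpha,\qquad u_i=\alpha\sgn\zeta_i\ \text{ if }\zeta_i\ne0 .
\end{equation}
\end{defn}

This covers all Filippov solutions, which are the solutions considered in \cite{fx}. Indeed, $\alpha\sgn\zeta_i$ lies in the closed disc of radius $\alpha$ and is continuous where $\zeta_i\ne0$. Hence limits of convex combinations of its nearby values satisfy \eqref{u}.

By \eqref{u}, $\re(\bar\zeta_iu_i)=\alpha|\zeta_i|$, the largest value possible on that disc. Therefore
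\begin{equation}\label{max}
\langle\zeta,u-u'\rangle\ge0\quad\text{whenever }|u_i'|\le\alpha\text{ for all }i .
\end{equation}

\begin{lemma}[Contraction]\label{contr}
Let $W_{ff}$ be invertible and $\alpha\ge0$. Any two solutions $p_F,p_F'$ with the same leader motion satisfy
\[
\|p_F(t)-p_F'(t)\|_D\le\exp(-\lambda t)\,\|p_F(0)-p_F'(0)\|_D .
\]
\end{lemma}

\begin{proof}
Let $\zeta',u'$ belong to $p_F'$, and put $z=p_F-p_F'$. The leaders cancel in $\zeta-\zeta'=Dz$. By \eqref{max}, applied to each solution, and by \eqref{eig}, we have almost everywhere
\begin{align*}
\tfrac12\tfrac{d}{dt}\|z\|_D^2&=\langle\zeta-\zeta',\dot z\rangle\\
&=-\|Dz\|^2-\langle\zeta,u-u'\rangle-\langle\zeta',u'-u\rangle\\
&\le-\lambda\|z\|_D^2 .
\end{align*}
So the locally absolutely continuous function $\exp(2\lambda t)\|z\|_D^2$ is nonincreasing.
\end{proof}

The next statement is Theorem~2 of \cite{fx}, with a rate added.

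\begin{theorem}\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, put $\xi=\max_{i,j}|\xi_{ij}|$, and let
\begin{equation}\label{gain}
\alpha\ge\xi(\sqrt2+\delta)m .
\end{equation}
Under protocols \eqref{lead} and \eqref{fol}, every solution satisfies
\begin{equation}\label{rate}
\|e_F(t)\|_D\le\exp(-\lambda t)\,\|e_F(0)\|_D .
\end{equation}
In particular, the followers achieve objective \eqref{objF}.
\end{theorem}

\begin{proof}
Consider the desired motion $q=-\Xi p_L$. Along $q$ we have $\zeta=0$, so Definition~\ref{sol} asks only that $|\dot q_i|\le\alpha$ almost everywhere. This holds because
\[
|\dot q_i|\le\sum_{j=1}^m|\xi_{ij}|\,|v_j|\le\xi(\sqrt2+\delta)m .
\]
Thus $q$ is a solution. Since $e_F=p_F-q$, Lemma~\ref{contr} gives \eqref{rate}.
\end{proof}

\begin{remark}\label{exist}
The closed loop is also well posed for every $\alpha\ge0$. A measurable vector field bounded by $c(t)(1+\|p_F\|)$, with $c$ locally integrable, has a Filippov solution on $[0,\infty)$ from every initial point \cite{fil}. The field \eqref{fol} is of this kind, and Lemma~\ref{contr} shows that the solution is unique. The proofs above do not use this existence theorem.
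\end{remark}

\section{Formation Maneuver Control in 3-D Space}\label{three}

In space, agent $i$ has a horizontal position $p_i\in\mathbb C$ and a height $\tau_i\in\mathbb R$. The horizontal positions follow \eqref{lead} and \eqref{fol}. The heights have a constant real constraint matrix $M_f=[M_{fl}\ M_{ff}]$, built from the nominal heights as in \eqref{res}. Their protocols are
\begin{align}
\dot\tau_j&=\dot\tau_j^*-\tanh(\tau_j-\tau_j^*), && j\in\mathcal V_L,\label{lead3}\\
\dot\tau_i&=-\eta_i-\alpha\sgn\eta_i, && i\in\mathcal V_F,\label{fol3}
\end{align}
where $\eta=M_{ff}^TM_f\tau$. These are \cite[(53)--(55)]{fx}, where the real height terms in (55) are to be read with $\tau$ in place of the printed $p$. Solutions of \eqref{fol3} are defined as in Definition~\ref{sol}, which again covers all Filippov solutions.

\begin{assumption}\label{a3}
The leaders' targets are locally absolutely continuous, with $|\dot p_j^*|,|\dot\tau_j^*|\le\delta_u$ almost everywhere. The matrices $W_{ff}$ and $M_{ff}$ are invertible, and the links among the followers are undirected.
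\end{assumption}

We now obtain Theorem~4 of \cite{fx}.

\begin{theorem}\label{main3}
Let Assumption~\ref{a3} hold, and let $\xi_u$ be the largest modulus of an entry of $W_{ff}^{-1}W_{fl}$ or $M_{ff}^{-1}M_{fl}$. If $\alpha\ge\xi_u(\sqrt2+\delta_u)m$, then under the protocols above both
\[
p_F+W_{ff}^{-1}W_{fl}p_L\quad\text{and}\quad\tau_F+M_{ff}^{-1}M_{fl}\tau_L
\]
tend to zero exponentially.
\end{theorem}

\begin{proof}
Theorem~\ref{main} covers the horizontal part. The proof of Lemma~\ref{contr} uses no property of $W_f$ except that $W_{ff}$ is invertible, so the lemma holds for $M_f$ too. Along the curve $-M_{ff}^{-1}M_{fl}\tau_L$ we have $\eta=0$. By \eqref{lead3}, each entry of this curve has speed at most $\xi_u(1+\delta_u)m\le\alpha$. The curve is therefore a solution of \eqref{fol3}, and $\tau_F$ approaches it exponentially.
\end{proof}

\section{Discussion of the Proposed Proof}\label{dis}

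\subsection{Fewer Steps and Fewer Tools}

The Lyapunov function $V_3$ of \cite{fx} equals $\frac12\|e_F\|_D^2$, so both proofs show that the same quantity decreases. They differ in what is needed to show it. The forced error system, its real form, and the set-valued estimates \cite[(33), (34), (37)--(40)]{fx} are replaced by the one calculation in Lemma~\ref{contr}. The appeal to \cite{sp} is replaced by an integrating factor. Only the speed bound \cite[(35), (36)]{fx} remains.

One could also shorten the Lyapunov proof by keeping complex notation and differentiating along solutions. One would still have to form the error system and weigh a disturbance against the switching term, and uniqueness would need its own argument. Here the dynamics are settled by \eqref{max}, before the leaders' velocities or the gain bound appear.

\subsection{The Smallest Gain}

The proof suggests that the gain need only match the long-run speed of the desired motion. The following supplement makes this exact. It is not used in Theorems~\ref{main} and~\ref{main3}. Put
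\[
\kappa=\max_{i}\sum_{j=1}^m|\xi_{ij}|\le\xi m .
\]

\begin{theorem}\label{sharp}
Consider protocols \eqref{lead} and \eqref{fol} in the plane under Assumption~\ref{a2}, and fix $\alpha,\delta\ge0$. Objective \eqref{objF} holds for all initial positions and all targets satisfying Assumption~\ref{a1} if and only if $\alpha\ge\kappa\delta$.
\end{theorem}

\begin{proof}
Let $\alpha\ge\kappa\delta$. Put $u'=\Xi\dot p_L^*$ and $b=\Xi(\dot p_L-\dot p_L^*)$. Then $|u_i'|\le\alpha$. By \eqref{sinh} and $|\tanh x|\le|\sinh x|$, there is a constant $C$ with $\|b(t)\|\le C\exp(-t)$. We have $\zeta=De_F$ and $\dot e_F=-\zeta-(u-u')+b$. So \eqref{max} and \eqref{eig} give, almost everywhere,
\[
\tfrac{d}{dt}\|e_F\|_D^2\le-2\|\zeta\|^2+2\|\zeta\|\|b\|\le-\lambda\|e_F\|_D^2+\|b\|^2 .
\]
Hence $\|e_F(t)\|_D^2$ is at most
\[
\exp(-\lambda t)\Big(\|e_F(0)\|_D^2+C^2\!\int_0^t\exp((\lambda-2)s)\,ds\Big),
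\]
which tends to zero.

Let $\alpha<\kappa\delta$, and let row $i$ attain $\kappa$. Start the leaders on the targets
\[
p_j^*(t)=r_j+\delta t\,\overline{\sgn\xi_{ij}} .
\]
They stay on these targets, and $(\Xi\dot p_L)_i=\kappa\delta$. The followers' solution, which exists by Remark~\ref{exist}, satisfies
\[
\re\,(\dot e_F)_i\ge\kappa\delta-\alpha-|\zeta_i|
\]
almost everywhere. If $e_F\to0$, then $\zeta\to0$, and this inequality forces $\re\,(e_F)_i\to\infty$. That is a contradiction.
\end{proof}

\section{Example}\label{ex}

Take three leaders and one follower, with $r=(0,1,5,4)^T$ and $\mathcal N_4=\{1,2\}$. Then
\[
y_4=\tfrac1{12}(p_4+3p_1-4p_2),\qquad \Xi=[\,3\ \ {-4}\ \ 0\,].
\]
The desired motion of the follower is $q=4p_2-3p_1$. For $\delta=1$, condition \eqref{gain} asks for $\alpha\ge12(\sqrt2+1)\approx29$, whereas the smallest gain in Theorem~\ref{sharp} is $7$.

The example also shows that the collision criterion derived from the main theorem in \cite[Theorem~3]{fx} needs a correction. That criterion asks for distinct initial positions and for $|p_i^*-p_j^*|>\psi_i+\psi_j$ whenever $i\ne j$. Here $\psi_j=|p_j(0)-p_j^*(0)|$ for a leader, and $\psi_i=\sqrt{\lambda_{\max}(D)/\lambda}\,\|e_F(0)\|$ for a follower.

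Take $p^*\equiv r$, $p(0)=(0,\frac32,5,6)^T$, and a gain satisfying \eqref{gain}. Then $e_F(0)=0$, $\psi_2=\frac12$, and the other radii vanish, so the criterion is met. Leaders $1$ and $3$ stay at rest, and \eqref{rate} gives $p_4=4p_2$ at all times. As $p_2$ decreases from $\frac32$ toward $1$, the follower hits leader $3$ at position $5$.

The cause is that $p_F-p_F^*=e_F-\Xi(p_L-p_L^*)$, and the radii omit the last term. To repair them, add $\sum_{j\in\mathcal V_L}|\xi_{ij}|\psi_j$ to the radius of follower $i$. Under the hypotheses of Theorem~\ref{main}, \eqref{sinh} and \eqref{rate} then give $|p_i-p_i^*|\le\psi_i$ for all agents at all times. The criterion then excludes collisions by the triangle inequality.

\section{Conclusion}\label{con}

For a localizable formation and a given leader motion, the relative-position protocol of Fang and Xie is a contraction at every nonnegative gain. Their gain bound makes the desired motion one of its solutions. These two facts prove their convergence theorem in 2-D and 3-D spaces under the original hypotheses, with an exponential rate.

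\end{document}
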